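# Global Optimality of Sequential Logistic PCA: One Pass, a Random Start and Polylogarithmically Many Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential logistic PCA (SLPCA) compresses a stream of $P$-dimensional binary vectors. It fits a ridge-penalized score to each vector and then takes one gradient step on the loadings. The problem is nonconvex, and the available theory leads only to stationary points. We prove that the recursion matches the *global* optimum of batch logistic PCA once it has spare components. Fix a rank $r$ and an accuracy $\delta$. For i.i.d. vectors from an arbitrary distribution, one pass from a small random start with $\mathrm{polylog}(P)$ components comes within $\delta$ per entry of the best rank-$r$ fit, for every stream length above $\mathrm{polylog}(P)$. No generative model, eigengap, bound on the logits or injected noise is needed. On deterministic streams the same recursion can stall near its starting point. Giving the components different step sizes restores the guarantee on every stream fixed in advance. The analysis extends to general smooth convex losses with nuclear-norm benchmarks.

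## I. Introduction

Logistic PCA approximates a binary matrix by a low-rank matrix of logits [2], [3]. Kang and Spanos [1] proposed a sequential version, SLPCA, and asked how close it comes to the batch solution. Their regret bound leaves a constant gap, and they name a sharper result as a future task. Their comparison with the batch optimum rests on the theory of online matrix factorization [4], [5]. That theory yields stationary points. It certifies global optimality only if the residuals pass a spectral test, and it does not show that they will.

Later work on nonconvex factorization has not closed this gap. Rank-deficient local minima are global [6], [7], but gradient descent can need exponential time to pass saddle points [8], and the general remedy injects noise [9]. Guarantees for general convex losses, including the logistic loss, need a warm start [10]. Rates from a small random start are known for quadratic losses with a planted matrix and restricted isometry [11], [12]. Mean-field results are qualitative and concern infinite width [13]. Convex online methods give regret bounds, but they maintain full matrices [14], [15]. For ordinary PCA, Oja's rule [16] converges globally on i.i.d. data [17]. On deterministic streams it can have linear regret [18], although nearly optimal regret is attainable in linear memory [19].

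We show that the recursion of [1], with its update unchanged, passes the spectral test on every i.i.d. source. Its width must exceed the rank $r$ of the benchmark, but at fixed accuracy the width is polylogarithmic in $P$ and independent of the stream length. With one step size per group of components, the same holds on every deterministic stream. We know of no earlier model-free global guarantee for such a recursion at a width far below the dimension.

The proof starts from an identity: SLPCA is the unnormalized Oja rule applied to its own residuals. A persistent direction in the residuals should therefore make the loadings grow exponentially, whereas they can grow only linearly. The obstacle is that the residuals depend on the random start and might steer around it. We exclude this by showing that all residuals the algorithm could produce lie near one set of small Gaussian width, which does not depend on the start.

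Section II describes the algorithm. Section III gives the convergence results. Section IV presents the stalling stream and an application to missing data. Section V concludes, and the two longer proofs are in the appendices.

## II. Algorithm Framework

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The letter $C$ denotes absolute constants that may change between occurrences. Throughout, $P\ge2$.

### A. Batch Logistic PCA (BLPCA)

For $x_1,\dots,x_N\in\{-1,1\}^P$, let
$$h_t(a,V)=\sum_{j=1}^P\log\big(1+\exp(-x_{tj}(Va)_j)\big).$$
BLPCA minimizes $\sum_t h_t(a_t,V)$, possibly with quadratic penalties, over loadings $V\in\mathbb R^{P\times r}$ and scores $a_t\in\mathbb R^r$.

### B. Sequential Logistic PCA (SLPCA)

The sequential algorithm keeps $k$ columns. They form $J$ equal groups, and group $i$ has a rate $\zeta_i\in(0,1]$. Let $Z$ be the $k\times k$ diagonal matrix of column rates.

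> **Algorithm 1 (SLPCA).** Parameters: width $k$, ridge weight $\gamma$, step size $\eta$, initial scale $\varsigma$.
>
> Set $V_0=\varsigma\sqrt\gamma\,\Xi$, where $\Xi\in\mathbb R^{P\times k}$ has i.i.d. standard Gaussian entries, independent of the data. For $t=1,\dots,N$:
>
> 1. $a_t=\arg\min_a\; h_t(a,V_{t-1})+\frac\gamma2|a|^2$.
> 2. $V_t=V_{t-1}-\eta\,\nabla_Vh_t(a_t,V_{t-1})\,Z$.

Put
$$\beta=\eta P/\gamma,\qquad T=\beta N,\qquad L=\log(1/\varsigma),\qquad D=\max(P,k).$$
We study two choices of rates.

- *Single-rate SLPCA* has $J=1$ and $Z=I$. This is the constant-step algorithm of [1].
- *Multi-rate SLPCA* has $J=\lceil22T\rceil$ and $\zeta_i=\sin^2\big(\pi i/(2J)\big)$ for $1\le i\le J$.

### C. Normalized Form

**Definition 1.** A loss $\phi:\mathbb R^P\to[0,\infty)$ is *admissible* if it is convex, $\phi(0)\le1$, $|\nabla\phi|\le1$, and $\nabla\phi$ is 1-Lipschitz.

**Example 1.** The per-entry logistic loss $\phi_t(y)=\frac1P\sum_j\log(1+e^{-x_{tj}\sqrt P\,y_j})$ is admissible.

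With $U_t=V_t/\sqrt\gamma$ and $b_t=a_t\sqrt{\gamma/P}$, Algorithm 1 starts from $U_0=\varsigma\Xi$ and reads
$$b_t=\arg\min_b\Big\{\phi_t(U_{t-1}b)+\tfrac12|b|^2\Big\},\qquad g_t=-\nabla\phi_t(U_{t-1}b_t),\qquad U_t=U_{t-1}+\beta\,g_tb_t^{\top}Z.\tag{1}$$
We call $g_t$ the residual. Unless the logistic loss is specified, our results concern (1) with arbitrary admissible losses.

## III. Convergence Analysis

### A. Evaluation Functions

Let $f_t(U)=\min_b\{\phi_t(Ub)+\frac12|b|^2\}$. The *sequential loss* is
$$\mathcal R_N=\frac1N\sum_{t=1}^Nf_t(U_{t-1}).$$
It includes the ridge penalty, and it charges each vector before the loadings have seen it.

For $\Theta\in\mathbb R^{N\times P}$ with rows $\theta_t$, let $\mathcal L_N(\Theta)=\frac1N\sum_t\phi_t(\theta_t/\sqrt P)$. In Example 1 this is the logistic loss per entry. The *batch benchmarks* are
$$\mathcal C_N^{(r)}=\inf_{\operatorname{rank}\Theta\le r}\mathcal L_N(\Theta),\qquad \mathcal C_N[B]=\min_{\|\Theta\|_*\le B\sqrt{NP}}\mathcal L_N(\Theta).$$
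The *residual level* $\rho_N\in[0,1]$ is defined by
$$\rho_N^2=\Big\|\frac1N\sum_{t=1}^Ng_tg_t^{\top}\Big\|.$$

The Regret function of [1], $\frac1N\sum_th_t(a_t,V_t)$, is at most $P\mathcal R_N$ when $\beta\le1$. Indeed, by Lemma 1 below, $U_tb_t$ is obtained from $U_{t-1}b_t$ by a gradient step on $\phi_t$ of size at most one. The batch function of [1] is at least $P\mathcal C_N^{(r)}$. So a bound on $\mathcal R_N-\mathcal C_N^{(r)}$ also bounds, per entry, the excess of their Regret function over their batch function.

### B. Convergence to the Batch Optimum

In this subsection and the appendices we assume, for a sufficiently large absolute constant $C_1$,
$$\varsigma\le D^{-2},\qquad T\ge L,\qquad N\ge T^2,\qquad k\ge C_1J^2T^4L^3.\tag{A}$$
In particular $L\ge1$ and $\beta\le\beta T\le1$. For complex $\zeta$, define
$$M(\zeta)=(I+\zeta\beta g_Ng_N^{\top})\cdots(I+\zeta\beta g_1g_1^{\top}),$$
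where the $g_t$ are the residuals of the actual run. A superscript $(i)$ selects group $i$.

**Lemma 1.**

1. $b_t=U_{t-1}^{\top}g_t$, $|b_t|\le1$, and $\|U_N\|\le\|U_0\|+T$.
2. $U_t^{(i)}=(I+\zeta_i\beta g_tg_t^{\top})U_{t-1}^{(i)}$. Hence $U_N^{(i)}=M(\zeta_i)U_0^{(i)}$.
3. For $\zeta\in[0,1]$, every product of consecutive factors of $M(\zeta)$ has norm at most $\|M(\zeta)\|$. At most $T$ singular values of $M(\zeta)$ exceed $e$.

*Proof.* The formula for $b_t$ is the first-order condition in (1). By convexity,
$$|b_t|^2=\langle g_t,U_{t-1}b_t\rangle\le\phi_t(0)-\phi_t(U_{t-1}b_t)\le1.$$
So each update has norm at most $\beta$. Substituting the formula for $b_t$ into the update gives part 2. Part 3 holds because all singular values of each factor are at least one, and $\det M(\zeta)\le e^T$. ∎

Part 2 accounts for two observations in [1]. The loading norm never decreases. Also, $\|U_t\|\le e^{\beta t}\|U_0\|$ in the single-rate case, so a small start forces an initial plateau.

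The first part of the next lemma is the usual spectral certificate [5], [7]. The second part removes the norm bound on the benchmark.

**Lemma 2.** For every $B\ge0$,
$$\mathcal R_N\le\mathcal C_N[B]+B\rho_N.\tag{2}$$
For the logistic loss, every $r\ge1$ and every $\delta\in(0,\frac12]$,
$$\mathcal R_N\le\mathcal C_N^{(r)}+2\delta+(C/\delta)^{r+1}\rho_N.\tag{3}$$

*Proof.* Convexity and Lemma 1 give $\phi_t(U_{t-1}b_t)+|b_t|^2\le\phi_t(y)+\langle g_t,y\rangle$ for all $y$. Take $y=\theta_t/\sqrt P$ and average over $t$. The matrix with rows $g_t$ has operator norm $\rho_N\sqrt N$, so duality of the operator and nuclear norms gives (2).

Now let $\Theta$ have rank at most $r$. Clip its entries to $[-R,R]$, where $R=\log(1/\delta)$. This raises the loss of each entry by at most $\log(1+e^{-R})\le\delta$.

The clipped rows, viewed as functions of $j$, come from an $r$-dimensional vector space through a nondecreasing map. They therefore have pseudo-dimension at most $r$. By Haussler's theorem [20], a $[0,1]$-valued class of pseudo-dimension $r$ has $L^1$ packing number at most $e(r+1)(2e/s)^r$ at scale $s$, under any probability measure. Hence there are $n\le e(r+1)(4eR/\delta)^r$ clipped rows such that every clipped row is within mean absolute distance $\delta$ of one of them.

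Replace each row by its representative. The logistic function $\log(1+e^{-z})$ is 1-Lipschitz, so this costs at most $\delta$ more. The new matrix has rank at most $n$, so its nuclear norm is at most $R\sqrt{nNP}\le(C/\delta)^{r+1}\sqrt{NP}$. Apply (2). ∎

It remains to show that $\rho_N$ is small. The central step is the following.

**Lemma 3.** Fix any sequence of admissible losses and any rates. With probability at least $1-\varsigma$ over $\Xi$,
$$\|M(\zeta_i)\|\le e^{2L}\qquad(1\le i\le J).\tag{4}$$

The proof is in Appendix A. The factors of $M$ do not commute, so a bound at a single rate does not control $\rho_N$ by itself. A bound at many rates does. The idea of treating the Oja product as an analytic function of the step size appears in [19].

**Lemma 4.** For the multi-rate choice, (4) implies $\rho_N^2\le112\sqrt{L/T}$.

*Proof.* We use Bernstein's inequalities [21]. A trigonometric polynomial of degree $n$ bounded by $A$ has derivative bounded by $nA$. A complex polynomial $Q$ of degree at most $n$ that is bounded by $A$ on $[-1,1]$ satisfies
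$$|Q'(0)|\le nA,\qquad |Q(z)|\le A\big(|z|+\sqrt{1+|z|^2}\big)^n\le Ae^{n|z|}.\tag{5}$$

Let $u$ be a unit top eigenvector of $\sum_tg_tg_t^{\top}$, and put $\varphi(\zeta)=u^{\top}M(\zeta)u$. Then $\varphi(0)=1$ and $\varphi'(0)=T\rho_N^2$. The $j$th coefficient of $\varphi$ has modulus at most $T^j/j!$. So its Taylor polynomial $p$ of degree $n=\lceil6T\rceil\le7T$ satisfies $|\varphi-p|\le1$ on the unit disc. We bound $p$ on three segments.

- On $[0,1]$: the trigonometric polynomial $p(\sin^2(\alpha/2))$ has degree at most $n$. It is bounded by $e^{2L}+1$ at $\alpha=\pi i/J$ for $0\le i\le J$. Since $J\ge\pi n$, its maximum modulus is at most twice this. Thus $|p|\le4e^{2L}$.
- On $[-1,0]$: every factor of $M$ is a contraction, so $|p|\le2$.
- On the imaginary segment $[-\mathrm i,\mathrm i]$: $\|M\|\le(1+\beta^2)^{N/2}\le e^{1/2}$, so $|p|\le3$.

Let $o(\zeta)=(p(\zeta)-p(-\zeta))/2$. Then $o(\zeta)^2=Q(\zeta^2)$ for a polynomial $Q$ of degree at most $n$, and $|Q|\le16e^{4L}$ on $[-1,1]$. By (5),
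$$|o(\zeta)|\le4e^{2L+n|\zeta|^2/2}\qquad(\zeta\in\mathbb C).$$
Put $s=\sqrt{L/T}\le1$. Then $|o|\le4e^{16L}$ on $|\zeta|\le2s$. By Cauchy's estimates, the Taylor polynomial of $o$ of degree $d=\lceil27L\rceil$ is within $4e^{16L}2^{-d}\le1$ of $o$ on $|\zeta|\le s$. It is therefore bounded by 4 on $[-\mathrm is,\mathrm is]$. The first inequality in (5) gives
$$T\rho_N^2=o'(0)\le4d/s\le112\sqrt{LT}.\qquad∎$$

**Theorem 1 (i.i.d. streams).** Let $\phi_1,\dots,\phi_N$ be i.i.d. admissible losses with any distribution, and let $\epsilon\in(0,1)$. Assume (A), $T\ge CL^2\epsilon^{-14}$ and $N\ge T^3$. Then single-rate SLPCA satisfies $\mathbb E\rho_N^2\le\epsilon^2$. Consequently,
$$\mathbb E\big(\mathcal R_N-\mathcal C_N[B]\big)_+\le B\epsilon\qquad\text{for every }B\ge0.$$

The proof is in Appendix B.

**Theorem 2 (arbitrary streams).** Fix any sequence of admissible losses and assume (A). With probability at least $1-\varsigma$, multi-rate SLPCA satisfies
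$$\mathcal R_N\le\mathcal C_N[B]+11B\,(L/T)^{1/4}\qquad\text{for all }B\ge0.$$
If $\epsilon\in(0,1)$ and $T\ge CL\epsilon^{-4}$, then $\mathbb E\rho_N^2\le\epsilon^2$.

*Proof.* Combine Lemmas 2, 3 and 4. For the expectation, use $\rho_N\le1$ and $\varsigma\le1/T$. ∎

We can now answer the question of [1].

**Theorem 3 (SLPCA matches BLPCA).** Consider the logistic loss, a rank $r\ge1$ and an accuracy $\delta\in(0,1)$. In each of the two cases below there are $L,T,k,N_0\le(2\log P)^{C}(C/\delta)^{Cr}$ such that, for every $N\ge N_0$ and $\gamma>0$, Algorithm 1 with $\eta=\gamma T/(NP)$ satisfies
$$\mathbb E\big(\mathcal R_N-\mathcal C_N^{(r)}\big)_+\le\delta.$$

- **(a)** The algorithm is single-rate, and the $x_t$ are i.i.d. with any distribution on $\{-1,1\}^P$.
- **(b)** The algorithm is multi-rate, and $x_1,\dots,x_N$ is any sequence fixed in advance.

In case (a), the final loadings also match the population optimum. With $F(U)=\mathbb Ef_1(U)$,
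$$\mathbb EF(U_N)\le\inf_{V\in\mathbb R^{P\times r}}\frac1P\,\mathbb E\inf_ah_1(a,V)+\delta+\frac1{2T}.\tag{6}$$
If the run continues with deterministic normalized steps $\beta_t$, then (6) holds at all later times with $\frac12\sum_{t>N}\beta_t^2$ added.

*Proof.* Apply (3) with $\delta/3$ in place of $\delta$, and Theorem 1 or 2 with $\epsilon=(\delta/C)^{r+2}$. Take $L=C'\log(P/\epsilon)$, and then the smallest $T,k,N_0$ that the hypotheses allow. These are polynomial in $L/\epsilon$. So the remaining condition $L\ge2\log D$ holds for a large absolute constant $C'$.

For (6), inequality (11) in Appendix B shows that a step of size $\beta_t$ raises $\mathbb EF$ by at most $\beta_t^2/2$. Hence
$$\mathbb EF(U_N)\le\frac1N\sum_{t=1}^N\mathbb EF(U_{t-1})+\frac{N\beta^2}2\le\mathbb E\mathcal R_N+\frac1{2T}.$$
Finally, $\mathbb E\,\mathcal C_N^{(r)}$ is at most the infimum in (6), because any fixed $V$ is available to the batch problem. The last claim follows from (11) in the same way. ∎

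For fixed $r$ and $\delta$, the width is $O(\log^{11}P)$ in case (a) and $O(\log^9P)$ in case (b). Most columns serve only to supply randomness. In case (a), Lemma 1 shows that $U_N$ is within $e\|U_0\|$ of a matrix of rank at most $T$. Since $f_t$ is 1-Lipschitz in operator norm, truncating to that rank changes the loss by at most $e\|U_0\|$.

## IV. Examples and Applications

### A. A Binary-State Stream that Defeats a Single Step Size

Theorem 3(a) does not extend to arbitrary streams, at any width. The failure is akin to that of Oja's rule in [18]. We give a direct construction with binary data.

**Theorem 4.** Let $T\ge1$ and $N\ge CT^2$, and let $P\ge CT$ be a power of two. There is a binary stream with $\mathcal C_N^{(1)}\le\log2-\frac1{12}$ on which single-rate SLPCA with $\beta=T/N$, any width and any start with $\|U_0\|\le1/(CT)$ satisfies
$$\max_t\|U_t\|\le C\|U_0\|,\qquad \mathcal R_N\ge\log2-C\|U_0\|.$$

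*Proof.* **A bounded flow.** Let $u,e_1,e_2,\dots$ be distinct rows of a Hadamard matrix, scaled to unit length. Put $\omega=3/(16\sqrt5)$ and divide $[0,T]$ into periods of length $s_*=3\pi/(2\omega)$. At time $s'$ into period $l$, let
$$v=u\cos\omega s'+e_l\sin\omega s'.$$
Let $\Psi(s_2,s_1)$ be the propagator of $\dot y=\frac18vv^{\top}y$ from time $s_1$ to time $s_2$.

During period $l$ the flow acts only on the plane of $u$ and $e_l$. In the frame rotating with $v$, its generator is $\frac1{16}I+A$, where
$$A=\begin{pmatrix}1/16&\omega\\-\omega&-1/16\end{pmatrix},\qquad A^2=-(2\omega/3)^2I.$$
Thus $e^{s_*A}=-I$, while the frame turns by $3\pi/2$. So one period maps $u\mapsto ce_l$ and $e_l\mapsto-cu$, with $c=e^{s_*/16}$. Any run of whole periods is a weighted permutation of norm at most $c^2$. Hence $\|\Psi(s_2,s_1)\|\le C_0$ for all $s_2\ge s_1$, with $C_0$ absolute.

**Binary data.** Draw independent signs $x_{tj}$ with means $\sqrt{P/2}\,v_j(\beta t)\in[-1,1]$. Let $\hat g_t=-\nabla\phi_t(0)=x_t/(2\sqrt P)$. Then $\mathbb E\hat g_t\hat g_t^{\top}$ is within $1/(4P)$ of $\frac18v(\beta t)v(\beta t)^{\top}$. With $\Psi_t=\Psi(\beta t,\beta(t-1))$,
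$$\sum_t\big\|I+\beta\,\mathbb E\hat g_t\hat g_t^{\top}-\Psi_t\big\|\le C(\beta T+T/P).$$
Here each step contributes $O(\beta^2+\beta/P)$, except for $O(T)$ steps at period boundaries, which contribute $O(\beta)$.

Let $\hat M_t=(I+\beta\hat g_t\hat g_t^{\top})\hat M_{t-1}$ with $\hat M_0=I$, and put $\mu^2=\mathbb E\|\hat M_N\|^2$. Telescoping gives
$$\hat M_N=\Psi(T,0)+\sum_t\Psi(T,\beta t)\big(I+\beta\hat g_t\hat g_t^{\top}-\Psi_t\big)\hat M_{t-1}.$$
The conditionally centered parts of the summands are orthogonal in Frobenius mean square, and $\|\hat M_{t-1}\|\le\|\hat M_N\|$. Therefore
$$\mu\le C_0+C_0\mu\big(\sqrt{\beta T}+C\beta T+CT/P\big).$$
The hypotheses give $\mu\le2C_0$. So $\|\hat M_N\|\le4C_0$ with probability at least $3/4$.

**The benchmark.** Take the rank-one matrix with rows $\theta_t=\sqrt{2P}\,\langle u,v(\beta t)\rangle u$. Since $\log(1+e^{-z})\le\log2-z/2+z^2/8$, its expected loss per entry in row $t$ is at most $\log2-\frac14\langle u,v(\beta t)\rangle^2$. The mean of $\cos^2$ over any interval $[0,\alpha]$ exceeds $0.39$. The discretization error is $O(\beta)$, and the variance of the average loss is $O(1/(NP))$. So the loss is at most $\log2-\frac1{12}$ with probability at least $3/4$. Fix a stream for which both events hold.

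**The actual run.** Every product of consecutive factors of $\hat M_N$ has norm at most $4C_0$, and $|g_t-\hat g_t|\le\|U_{t-1}\|$. Telescoping again,
$$\|U_t\|\le4C_0\|U_0\|+8C_0T\max_{s<t}\|U_s\|^2.$$
If $\|U_0\|\le1/(128C_0^2T)$, induction gives $\|U_t\|\le8C_0\|U_0\|$. Finally, $f_t(U)\ge\log2-\|U\|$. ∎

### B. Subspace Tracking with Missing Readings

Theorems 1 and 2 also hold for nonnegative convex losses with 1-Lipschitz gradient and $\phi_t(0)\le\frac12$, even if the gradient is unbounded.

To see this, note that at a fitted point $y=U_{t-1}b_t$ we have $|\nabla\phi_t(y)|^2\le2\phi_t(y)\le2\phi_t(0)\le1$. The envelope $\inf_z\{\phi_t(z)+|y-z|\}$ is admissible. It has the same value and gradient as $\phi_t$ wherever $|\nabla\phi_t|\le1$, so it produces the same run. The proof of (2) applies to $\phi_t$ itself.

This covers $\phi_t(y)=\frac12\sum_{j\in\Omega_t}(z_{tj}-y_j)^2$ with $|z_t|\le1$ and arbitrary observed sets $\Omega_t$, which is the loss used for subspace tracking in [5].

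## V. Conclusion

With a small random start and polylogarithmically many components, one pass of SLPCA matches the global optimum of fixed-rank batch logistic PCA on every i.i.d. source. On arbitrary streams a single step size can fail, and a spread of step sizes succeeds.

The exponents in our bounds are large and have not been optimized, so the guaranteed width falls below $P$ only in very high dimension. We make no claim for width exactly $r$, for streams that react to the algorithm, or for decoding old scores with the final loadings. Whether a width independent of $P$ suffices is open.

## Appendix A: Proof of Lemma 3

We first study the recursion with *prescribed* scores. For a sequence $c=(c_1,\dots,c_N)$ in the unit ball of $\mathbb R^m$, set $Y_0(c)=0\in\mathbb R^{P\times m}$ and
$$g_t(c)=-\nabla\phi_t\big(Y_{t-1}(c)c_t\big),\qquad Y_t(c)=Y_{t-1}(c)+\beta g_t(c)c_t^{\top}.\tag{7}$$
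This is gradient descent on the functions $\psi_t(Y)=\phi_t(Yc_t)$, which are convex with 1-Lipschitz gradients. Each step is therefore nonexpansive in Frobenius norm, a fact also central to [22]. Moreover, $\|Y_t(c)\|_F\le T$.

The next proof combines Maurey's sampling method [23] with chaining and an offset maximal inequality, as in [24]. Nonexpansiveness keeps the bound polynomial in $T$.

**Lemma 5.** For every $t$ and a standard Gaussian vector $\xi\in\mathbb R^P$,
$$\mathbb E\sup_c|\langle\xi,g_t(c)\rangle|\le CT\sqrt m\,L^{3/2}.$$

*Proof.* **Rounding.** Moving every $c_s$ by at most $\nu$ perturbs each step of (7) by at most $\beta(T+1)\nu$. It therefore moves $g_t(c)$ by at most $3T^2\nu$. Take $\nu=1/(3T^2\sqrt D)$. At an additive cost of one, we may restrict all $c_s$ to a $\nu$-net $\mathcal N$ of the ball, with $\log|\mathcal N|\le CmL$.

**Subsampling.** For $l\ge1$, let $p_l=\min(1,4^l/N)$, and let $\chi^l_s$ be independent Bernoulli($p_l$) variables, independent of $\xi$. Define $Y^l_0=0$ and
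$$Y^l_s=Y^l_{s-1}-\beta\frac{\chi^l_s}{p_l}\nabla\psi_s(Y^l_{s-1}),\qquad g^l(c)=-\nabla\phi_t(Y^l_{t-1}c_t).$$
For fixed $c$, each step is the nonexpansive step of (7) plus conditionally centered noise of mean square at most $\beta^2(1-p_l)/p_l$. So $\mathbb E_\chi\|Y^l_s-Y_s(c)\|_F^2$ grows by at most that amount per step. It follows that
$$\mathbb E_\chi|g^l(c)-g_t(c)|^2\le T^24^{-l}.\tag{8}$$
This also holds for $l=0$ if we put $g^0=0$. The increments $d_l(c)=g^l(c)-g^{l-1}(c)$ thus satisfy $\mathbb E_\chi|d_l(c)|^2\le9T^24^{-l}$.

Given $\chi$, the vector $d_l(c)$ depends only on $c_t$ and on the scores retained at levels $l$ and $l-1$. Hence the set $\mathcal D_l=\{\pm d_l(c):c\in\mathcal N^N\}$ satisfies $\mathbb E_\chi\log|\mathcal D_l|\le C4^lmL$.

**Chaining.** For $\lambda>0$ and a fixed vector $d$, we have $\mathbb E_\xi\exp\big(2\lambda(\langle\xi,d\rangle-\lambda|d|^2)\big)=1$. By Jensen's inequality,
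$$\mathbb E_\xi\max_{d\in\mathcal D_l}\big(\langle\xi,d\rangle-\lambda|d|^2\big)\le\frac{\log|\mathcal D_l|}{2\lambda}.$$
For every $c$, the quantity $|\langle\xi,d_l(c)\rangle|$ is at most this maximum plus $\lambda|d_l(c)|^2$. We average over $\chi$ first and take the supremum over $c$ afterwards:
$$\mathbb E_\xi\sup_c\mathbb E_\chi|\langle\xi,d_l(c)\rangle|\le\frac{C4^lmL}{\lambda}+9\lambda T^24^{-l}.$$
With $\lambda=4^l\sqrt{mL}/T$, the right side is at most $CT\sqrt{mL}$.

Let $l_*=\lceil\log_2(T\sqrt D)\rceil\le CL$, and write
$$g_t(c)=\sum_{l=1}^{l_*}\mathbb E_\chi d_l(c)+\mathbb E_\chi\big[g_t(c)-g^{l_*}(c)\big].$$
By (8), the last term has norm at most $D^{-1/2}$, so it contributes at most one. Summing over the levels proves the lemma. ∎

We now prove Lemma 3. Put $m=\lceil JT\rceil$ and $q=k/J$.

**Step 1: a small set that does not depend on the start.** Let
$$\mathcal W=\Big\{\beta\sum_t\alpha_tg_t(c):\ \beta\sum_t\alpha_t^2\le1,\ c\text{ as in (7)}\Big\},$$
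and let $S$ be the set of unit vectors within distance $D^{-1/2}$ of $\mathcal W$.

The supremum in Lemma 5 is 1-Lipschitz in $\xi$, so its variance is at most one. By Cauchy–Schwarz, the Gaussian width $w(S)=\mathbb E\sup_{v\in S}\langle\xi,v\rangle$ satisfies
$$w(S)\le1+\Big(\beta\sum_t\mathbb E\sup_c\langle\xi,g_t(c)\rangle^2\Big)^{1/2}\le C\sqrt{JT^4L^3}\le\frac{\sqrt q}8.$$
The last inequality is (A).

Gordon's theorem [25] states that a $P\times q$ standard Gaussian matrix $\Xi'$ satisfies
$$\inf_{v\in S}|\Xi'^{\top}v|\ge\sqrt{q-1}-w(S)-s$$
with probability at least $1-e^{-s^2/2}$. We take $s=\sqrt q/2$. Also, $\|\Xi\|\le3\sqrt D$ with probability at least $1-e^{-D/2}$. So, outside an event of probability at most $Je^{-q/8}+e^{-D/2}\le\varsigma$,
$$\|U_0\|\le3D^{-3/2},\qquad |U_0^{(i)\top}v|\ge\varsigma\quad\text{for all }i\text{ and all }v\in S.\tag{9}$$
The rest of the proof is deterministic and assumes (9).

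**Step 2: the actual scores nearly lie in dimension $m$.** Let $E_i$ be the span of the right singular vectors of $M(\zeta_i)$ with singular values above $e$. Let $H_i=U_0^{(i)\top}E_i\subseteq\mathbb R^q$. By Lemma 1, $\dim H_i\le T$.

If $z\perp H_i$ is a unit vector, then $U_0^{(i)}z\perp E_i$. Therefore
$$|\langle z,b_t^{(i)}\rangle|\le|U_{t-1}^{(i)}z|\le|M(\zeta_i)U_0^{(i)}z|\le e\|U_0\|.$$
Project $Z^{1/2}b_t$ onto $\bigoplus_iH_i$. Let $c_t\in\mathbb R^m$ be the coordinates of the projection in an orthonormal basis, padded with zeros. Then $|c_t|\le1$ and
$$|b_s^{\top}Zb_t-\langle c_s,c_t\rangle|\le e^2J\|U_0\|^2.$$

**Step 3: the actual residuals are close to $g_t(c)$.** Put $\tilde Y_t=\beta\sum_{s\le t}g_sc_s^{\top}$. By (1),
$$U_{t-1}b_t=U_0b_t+\beta\sum_{s<t}(b_s^{\top}Zb_t)\,g_s.$$
By Step 2, (9) and (A), this differs from $\tilde Y_{t-1}c_t$ by at most $\|U_0\|+e^2TJ\|U_0\|^2\le2\|U_0\|$.

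So $\tilde Y_t$ follows (7) with an error of at most $2\beta\|U_0\|$ per step. Nonexpansiveness gives $\|\tilde Y_t-Y_t(c)\|_F\le2T\|U_0\|$, and hence
$$|g_t-g_t(c)|\le4T\|U_0\|.\tag{10}$$
The sequence $c$ depends on $\Xi$. This does no harm, because $\mathcal W$ ranges over all sequences.

**Step 4: a strongly amplified direction would lie in $S$.** Suppose $\Lambda:=\|M(\zeta_i)\|>\varsigma^{-2}$ for some $i$. Choose a unit vector $u_N$ with $|M(\zeta_i)^{\top}u_N|=\Lambda$, and define
$$u_{t-1}=(I+\zeta_i\beta g_tg_t^{\top})u_t.$$
Then $u_0=M(\zeta_i)^{\top}u_N$. The unit vector $v=u_0/\Lambda$ can be written as
$$v=\frac{u_N}\Lambda+\beta\sum_t\alpha_tg_t,\qquad \alpha_t=\frac{\zeta_i\langle g_t,u_t\rangle}\Lambda.$$
Summing $|u_{t-1}|^2-|u_t|^2\ge2\zeta_i\beta\langle g_t,u_t\rangle^2$ over $t$ shows that $\beta\sum_t\alpha_t^2\le1$. In particular $\beta\sum_t|\alpha_t|\le\sqrt T$.

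By (9) and (10), the distance from $v$ to $\mathcal W$ is at most $\varsigma^2+12(T/D)^{3/2}\le D^{-1/2}$. So $v\in S$, and (9) gives
$$\|U_N\|\ge|U_N^{(i)\top}u_N|=\Lambda\,|U_0^{(i)\top}v|>\varsigma^{-1}\ge D^2.$$
This contradicts $\|U_N\|\le1+T$. Hence $\|M(\zeta_i)\|\le\varsigma^{-2}=e^{2L}$ for all $i$. ∎

## Appendix B: Proof of Theorem 1

Write $b(\phi,U)$ and $g(\phi,U)$ for the score and residual of a loss $\phi$ at loadings $U$.

**Lemma 6.** $|g(\phi,U)-g(\phi,U')|\le\sqrt2\,\|U-U'\|$.

*Proof.* Let $b,g$ and $b',g'$ correspond to $U$ and $U'=U+\Delta$. From $b=U^{\top}g$ and $b'=U'^{\top}g'$,
$$\langle g-g',Ub-U'b'\rangle=|b-b'|^2+\langle g,\Delta(b-b')\rangle+\langle g'-g,\Delta b\rangle.$$
By co-coercivity of $\nabla\phi$, the left side is at most $-|g-g'|^2$. Hence
$$|g-g'|^2+|b-b'|^2\le\|\Delta\|\big(|g-g'|+|b-b'|\big),$$
and Cauchy–Schwarz finishes the proof. ∎

**Step 1: descent.** For fixed $U$, let $F(U)=\mathbb Ef_1(U)\in[0,1]$ and $G(U)=\mathbb E[g(\phi_1,U)b(\phi_1,U)^{\top}]$. Reusing the score $b(\phi_1,U)$ at $U+\Delta$ gives
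$$F(U+\Delta)\le F(U)-\langle G(U),\Delta\rangle+\tfrac12\|\Delta\|_F^2.$$
The update at time $t$ has conditional mean $\beta G(U_{t-1})$ and Frobenius norm at most $\beta$. So
$$\mathbb EF(U_t)\le\mathbb EF(U_{t-1})-\beta\,\mathbb E\|G(U_{t-1})\|_F^2+\beta^2/2.\tag{11}$$
Summing over $t$ yields $\beta\sum_t\mathbb E\|G(U_{t-1})\|_F^2\le2$.

**Step 2: the loadings barely move in most windows.** Set
$$\lambda=\frac{\epsilon^2}6,\quad \kappa=\frac{\lambda^2}{144},\quad n=\Big\lceil\frac\kappa\beta\Big\rceil,\quad h=\beta n,\quad K=\Big\lceil\frac{9L}{\lambda\kappa}\Big\rceil,\quad\tau=Kh.$$
Since $\beta\le T^{-2}\le\kappa$, we have $\kappa\le h\le2\kappa$ and $1\le\tau\le20L/\lambda$.

Cut the stream into windows, each made of $K$ blocks of $n$ steps. A window contains a fraction $\tau/T$ of all steps. The fraction left over at the end is at most $\tau/T\le\lambda$.

For a window starting from $U_s$, put $\bar g_t=g(\phi_t,U_s)$. Given $U_s$, these vectors are i.i.d. Their second moment matrix $\Gamma$ has trace at most one. Call the window *good* if both of the following hold:

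- (i) $\|U_t-U_s\|_F\le\kappa$ throughout the window.
- (ii) In each block, the average of $\bar g_t\bar g_t^{\top}$ is within $\kappa$ of $\Gamma$ in Frobenius norm.

By Chebyshev's inequality, (ii) fails with probability at most $K/(n\kappa^2)\le CL/(\lambda^9T^2)\le\lambda$.

For (i), split $U_t-U_s$ into its drift and a martingale. Cauchy–Schwarz and Doob's inequality give
$$\mathbb E\max_t\|U_t-U_s\|_F^2\le2\tau\beta\sum_{t\in\text{window}}\mathbb E\|G(U_{t-1})\|_F^2+8\beta\tau.$$
By Step 1, these bounds sum over all windows to at most $4\tau+8\beta T\le12\tau$. So the expected fraction of steps in windows that violate (i) is at most
$$\frac{12\tau^2}{\kappa^2T}\le\frac{CL^2}{\lambda^6T}\le\lambda.$$
Altogether, the expected fraction of steps outside good windows is at most $3\lambda$.

**Step 3: if (4) holds, then $\|\Gamma\|<\lambda$ in every good window.** In a good window, Lemma 6 shows that each block average of $g_tg_t^{\top}$ is within $4\kappa$ of $\Gamma$ in operator norm. Since $e^h-1-h\le h^2$, the product of the factors $I+\beta g_tg_t^{\top}$ over a block has the form
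$$I+h(\Gamma+E),\qquad\|E\|\le4\kappa+h\le6\kappa.$$

Suppose $\|\Gamma\|\ge\lambda$. At most $2/\lambda$ eigenvalues of $\Gamma$ lie in $[\lambda/2,\lambda]$. So this interval contains an open subinterval of length $\lambda^2/6=24\kappa$ with no eigenvalue. Let $\mu\ge\lambda/2$ be its midpoint.

Decompose any vector as $y=y_++y_-$ along the eigenspaces above and below $\mu$. For $y'=(I+h(\Gamma+E))y$,
$$|y'_+|\ge\big(1+h(\mu+12\kappa)\big)|y_+|-6h\kappa|y|,\qquad |y'_-|\le\big(1+h(\mu-12\kappa)\big)|y_-|+6h\kappa|y|.$$
Subtracting, and using $|y|\le|y_+|+|y_-|$, gives
$$|y'_+|-|y'_-|\ge(1+h\mu)\big(|y_+|-|y_-|\big).$$
Start from a unit top eigenvector of $\Gamma$ and apply this to all $K$ blocks. The product over the window then has norm at least
$$(1+h\mu)^K\ge e^{K\kappa\lambda/4}>e^{2L}.$$
By Lemma 1, this contradicts (4).

**Step 4: conclusion.** On the event (4), the average of $g_tg_t^{\top}$ over any good window has norm at most $\lambda+4\kappa\le2\lambda$. Every other step contributes a matrix of norm at most one. By Lemma 3, applied conditionally on the losses, (4) fails with probability at most $\varsigma\le\lambda$. Therefore
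$$\mathbb E\rho_N^2\le2\lambda+3\lambda+\lambda=\epsilon^2.$$
The bound on $\mathcal R_N$ follows from (2). ∎
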